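# Stability of multistage stochastic programs with polyhedral risk measures and unbounded level-sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal value of a linear multistage stochastic program with a monotone polyhedral risk measure reacts to perturbations of the input process, without assuming bounded feasible sets or level-sets. We require that recourse is complete, or fixed and relatively complete, that random matrix entries act only on bounded components of the decisions, and that no recession direction has negative accumulated costs. Suppose that recourse is complete or the matrices are non-random, and that the inputs are bounded in $L_r$ with $r>2$. Then the optimal value satisfies a Hölder estimate of order $(r-2)/(r-1)$ in the $L_r$-distance and of order $1-2/r$ in a problem independent filtration term, which vanishes for bicausal couplings. If the cost condition holds with a uniform margin, the first exponent rises to $\min\{1,r(r-2)/(r-1)\}$. This gives Lipschitz continuity in the nested distance for $r\ge(3+\sqrt5)/2$. These exponents do not depend on the number of stages, and three-stage examples show that none of them can be improved.

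**Keywords:** multistage stochastic programming; quantitative stability; polyhedral risk measures; nested distance; recession cone; Hoffman bound

**AMS Subject Classifications:** 90C15; 90C31; 91B30

## 1. Introduction

In a multistage stochastic program, data $\xi_1,\dots,\xi_T$ are revealed one after the other, and the decision $x_t$ may use only the history $\xi^t=(\xi_1,\dots,\xi_t)$. We fix $T\ge2$ and a non-empty Borel set $\Xi\subseteq(\mathbb R^s)^T$ of scenarios. An *input process* is a random element $\xi$ of $\Xi$ whose first component is deterministic. Its filtration is $\mathcal F_t=\sigma(\xi^t)$.

Let $X_t\subseteq\mathbb R^{m_t}$ be non-empty polyhedra and $X=X_1\times\dots\times X_T$. Let the matrices $A_{t,\tau}(\cdot)$, the right-hand sides $h_t(\cdot)\in\mathbb R^{n_t}$ and the cost vectors $b_t(\cdot)$ be affine functions on $\mathbb R^s$. As usual, $A_{t,0}$ is called a recourse matrix and $A_{t,\tau}$, $\tau\ge1$, a technology matrix. The feasible set of a scenario $\eta$ is

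$$Q(\eta):=\{u\in X:\ g_t(\eta,u)=0\ (t=2,\dots,T)\},\qquad g_t(\eta,u):=\sum_{\tau=0}^{t-1}A_{t,\tau}(\eta_t)u_{t-\tau}-h_t(\eta_t). \tag{1}$$

For timesteps $1=t_0<t_1<\dots<t_J=T$, the accumulated costs are $\ell_j(\eta,u):=\sum_{t\le t_j}\langle b_t(\eta_t),u_t\rangle$, and $\ell:=(\ell_1,\dots,\ell_J)$. Given a polyhedral risk measure $\rho$ and an input process $\xi\in L_r$, we consider

$$v(\xi):=\inf_{x\in\mathcal X(\xi)}\rho(-\ell(\xi,x),\xi),\qquad \mathcal X(\xi):=\{x\in L_r:\ x\text{ is }(\mathcal F_t)\text{-adapted},\ x\in Q(\xi)\text{ a.s.}\}. \tag{2}$$

Unless stated otherwise $r\ge2$, so the costs are integrable.

Eichhorn and Römisch [6, Theorem 3.2] bounded $|v(\xi)-v(\tilde\xi)|$ locally by a multiple of the sum of $\|\xi-\tilde\xi\|_r$ and a filtration distance. This extended the risk-neutral theorem of [7]. They assume fixed recourse, a bounded set $X_1$, and locally uniformly bounded sets of $\varepsilon$-optimal decisions (level-sets). Random technology matrices require $T$ moments. Their filtration distance depends on the unknown level-sets, and they replace it by a problem independent one under further conditions on $\rho$.

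Later results also restrict the size of the decisions, directly or through a uniform continuity assumption. Küchler [11] avoids the filtration distance in the risk-neutral case by assuming regular dependence of the conditional distributions on the past and a growth bound for optimal decisions; see also [9]. The nested distance estimates of [12], and their risk-averse counterparts in [14], need an objective that is Lipschitz or Hölder continuous in the scenario uniformly over the decisions. The estimates for optimal hedging in [1] concern bounded strategies, and [17] works with bounded feasible sets. For two stages and random recourse, see [16]. A random price multiplied by an unbounded quantity has no such uniform modulus of continuity.

We remove the boundedness assumption on the level-sets and determine the resulting modulus of continuity. The main result, Theorem 4.3, assumes that $\rho$ is monotone and that three finite-dimensional conditions hold:

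- random matrix entries act only on bounded components of the decisions;
- recourse is complete, or it is fixed and relatively complete;
- recession directions have non-negative accumulated costs.

For input processes in a bounded subset of $L_r$ with $r>\nu$, it gives in particular

$$|v(\xi)-v(\tilde\xi)|\le K\left(\|\xi-\tilde\xi\|_r^{\theta}+D(\xi,\tilde\xi)^{1-\nu/r}\right). \tag{3}$$

Here $\nu=2$ if recourse is complete or all matrices are non-random, and $\nu=T$ otherwise. The exponent is $\theta=(r-2)/(r-1)$. It improves to $\min\{1,r(r-2)/(r-1)\}$ if the third condition holds with a margin. The term $D$ is problem independent and vanishes for bicausal couplings, so (3) implies an estimate in the nested distance. Under complete recourse, both recourse and technology matrices may be random, and any $r>2$ suffices for every horizon. For $\nu=2$ all exponents are optimal.

Section 2 collects the facts on polyhedral risk measures that we need. Section 3 shows how to truncate a decision process without violating non-anticipativity, and that a suitable average of truncations is insensitive to changes of the prices. Section 4 contains the stability theorems. In Section 5 we show that, on an atomless probability space, the hypotheses of [6] force every set $Q(\eta)$ to be bounded as soon as costs or matrices are random. On such spaces we recover the theorem of [6] from a Lipschitz companion of (3). We also prove there that the exponents are optimal. Section 6 draws conclusions for scenario trees.

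Throughout, $|\cdot|$ is the Euclidean norm of a single block such as $\xi_t$, $x_t$ or $\ell_j$. For a tuple it is the maximum of the norms of its blocks. We write $S(\eta):=\max\{1,|\eta|\}$, $S:=S(\xi)$ and $\tilde S:=S(\tilde\xi)$. Inequalities between vectors are componentwise. Constants $C$ may depend on the model and on the parameters fixed in a statement, but never on the processes or the probability space.

## 2. Polyhedral risk measures

Let $Y_0$ be a non-empty polyhedron, let $Y_1,\dots,Y_J$ be polyhedral cones, and let $c_j$, $w_{j,\tau}$ be vectors of matching dimensions. Consider an integrable $z=(z_1,\dots,z_J)$ that is adapted to $\xi$, meaning that $z_j$ is $\mathcal F_{t_j}$-measurable. Following [5], put

$$\rho(z,\xi):=\inf_{y\in\mathcal Y(z,\xi)}F_\rho(y),\qquad F_\rho(y):=\mathbb E\sum_{j=0}^J\langle c_j,y_j\rangle, \tag{4}$$

$$\mathcal Y(z,\xi):=\Big\{y:\ y_j\in L_1(\mathcal F_{t_j}),\ y_j\in Y_j\ (j\ge0),\ \ \sum_{\tau=0}^j\langle w_{j,\tau},y_{j-\tau}\rangle=z_j\ (j\ge1)\Big\}.$$

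As in [6], every polyhedral risk measure in this paper is assumed to satisfy the following two conditions.

- *Complete recourse:* $\langle w_{j,0},Y_j\rangle=\mathbb R$ for $j=1,\dots,J$.
- *Dual feasibility:* there is $\lambda\in\mathbb R^J$ such that $c_j+\sum_{i=\max\{1,j\}}^J\lambda_iw_{i,i-j}$ is non-negative on $Y_j$ for $j=0,\dots,J$.

Then $\rho(\cdot,\xi)$ is finite and convex, and there is a constant $L$, independent of $\xi$, with

$$|\rho(0,\xi)|\le L,\qquad|\rho(z,\xi)-\rho(z',\xi)|\le L\|z-z'\|_1; \tag{5}$$

cf. [5] and [6, Proposition 3.1]. Indeed, each $Y_j$, $j\ge1$, contains vectors $y_j^\pm$ with $\langle w_{j,0},y_j^\pm\rangle=\pm1$. Adding non-negative multiples of them, successively for $j=1,\dots,J$, turns $y\in\mathcal Y(z,\xi)$ into some $y'\in\mathcal Y(z',\xi)$ with $|y-y'|\le C|z-z'|$. Starting from a constant $(y_0,0,\dots,0)$ shows feasibility and bounds $\rho(0,\xi)$ from above. Dual feasibility gives the lower bound $F_\rho(y)\ge-\mathbb E\langle\lambda,z\rangle$.

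We call $\rho$ *monotone* if $z\le z'$ implies $\rho(z,\xi)\ge\rho(z',\xi)$ for every $\xi$. In that case, comparison with $\min\{z,z'\}$ yields

$$\rho(z',\xi)\le\rho(z,\xi)+L\|(z-z')^+\|_1. \tag{6}$$

**Example 2.1** For $J=1$ and $\alpha\in(0,1]$, the functional

$$\mathrm{AVaR}_\alpha(z)=\inf_{y_0\in\mathbb R}\{y_0+\alpha^{-1}\mathbb E[(y_0+z)^-]\}$$

is polyhedral and monotone, and $\mathrm{AVaR}_1=-\mathbb E$. If $z\le0$ and $\mathbb P(z<0)\le\alpha$, its value is $-\mathbb E[z]/\alpha$. Other monotone instances are the expected loss, mean–AVaR mixtures, and all coherent multiperiod polyhedral risk measures of [5].

## 3. Truncation of non-anticipative decisions

We use Hoffman's bound [8] in the following form. For each matrix $G$ there is a constant $H$ such that

$$\operatorname{dist}\big(u,\{u':Gu'\le w\}\big)\le H|(Gu-w)^+| \tag{7}$$

whenever this polyhedron is non-empty. The nearest point depends continuously on $(u,w)$ on the closed set where it exists. Hence all projections below are measurable.

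Our first lemma is a non-anticipative version of (7) in the supremum norm. Its proof uses induced constraints in the spirit of [15]. For integer matrices and finite trees, closely related bounds that do not depend on the number of scenarios are known from the theory of Graver bases and proximity [3,10].

**Lemma 3.1** *Let $G$ be a matrix acting on vectors with $T$ blocks. There is a constant $C$ with the following property. For every filtration, every adapted $x$ and every $M>0$, there is an adapted $x'$ with $|x'|\le CM$ and*

$$\min\{Gx,M\}\le Gx'\le\max\{Gx,-M\}\quad\text{a.s.} \tag{8}$$

*In particular, $(Gx')_i=(Gx)_i$ wherever $|(Gx)_i|\le M$. If $(Gx)_i\le e$ with $|e|\le M$, then $(Gx)_i\le(Gx')_i\le e$.*

*Proof* We prove the following claim for all matrices $G$. If $w\ge-M$ is any random vector and $Gx\le w$ has an adapted solution $x$, then it has an adapted solution bounded by $CM$. The lemma follows by applying the claim to the system (8), which is solved by $x$ itself.

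We use induction on the number of blocks. With no blocks there is nothing to prove. Let $w_i^*$ be the essential supremum of all $\mathcal F_T$-measurable random variables that are a.s. at most $w_i$. Then $w^*$ is $\mathcal F_T$-measurable, and

$$\max\{Gx,-M\}\le w^*\le w.$$

Write $Gx=G'x^{T-1}+G_Tx_T$. Let the rows of $\Lambda$ generate the cone $\{\lambda\ge0:\lambda^\top G_T=0\}$. By Farkas' lemma, $G_Tu\le w'$ is solvable if and only if $\Lambda w'\ge0$.

We have $\Lambda G'x^{T-1}\le\Lambda w^*$ and $\Lambda w^*\ge-CM$. By induction, this system has an adapted solution $(x_1',\dots,x_{T-1}')$ bounded by $CM$. The vector $w':=w^*-G'(x_1',\dots,x_{T-1}')$ is $\mathcal F_T$-measurable and satisfies $\Lambda w'\ge0$ and $w'\ge-CM$. Let $x_T'$ be the solution of $G_Tu\le w'$ of least norm. By (7), $|x_T'|\le CM$. ∎

We now state the conditions on the model. Let $X_t^\infty$ be the recession cone of $X_t$, write $b_t(\eta_t)=b_t(0)+B_t\eta_t$, and define

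$$\mathcal K:=\Big\{d\in X_1^\infty\times\dots\times X_T^\infty:\ \sum_{\tau=0}^{t-1}A_{t,\tau}(0)d_{t-\tau}=0\ (t\ge2)\Big\},\qquad[u]_j:=\sum_{t\le t_j}|B_t^\top u_t|.$$

The seminorm $[u]_j$ measures the exposure of $u$ to random prices, since

$$|\ell_j(\eta,u)-\ell_j(\eta',u)|\le|\eta-\eta'|\,[u]_j.$$

**(H1)** $A_{t,\tau}(\eta_t)d=A_{t,\tau}(0)d$ for all $t,\tau$, all $\eta_t\in\mathbb R^s$ and all $d\in X_{t-\tau}^\infty$.

**(H2)** At least one of the following holds.

- (a) *Complete recourse:* $A_{t,0}(0)X_t^\infty=\mathbb R^{n_t}$ for $t=2,\dots,T$.
- (b) *Fixed, relatively complete recourse:* the matrices $A_{t,0}$ are non-random. Moreover, for $\eta\in\Xi$ and $t\ge2$, every $u^{t-1}$ satisfying the constraints up to stage $t-1$ can be continued feasibly to stage $t$.

**(H3)** There is $\kappa\ge0$ with $\ell_j(\eta,d)\ge\kappa[d]_j$ for all $\eta\in\Xi$, $d\in\mathcal K$ and $j=1,\dots,J$.

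We set $\nu:=2$ if (H2a) holds or all matrices are non-random, and $\nu:=T$ otherwise.

Condition (H1) is automatic if the matrices are non-random or $X$ is bounded. Condition (H3) holds with $\kappa=0$ if decisions and costs are non-negative. It holds with some $\kappa>0$ if, in addition, the random cost coefficients are bounded away from zero on $\Xi$.

If all matrices are non-random, put $P:=0$. Otherwise let $P$ project each block $u_t$ orthogonally onto $(X_t^\infty)^\perp$. Since $X_t$ is the sum of a polytope and $X_t^\infty$, the set $PX$ is bounded. Under (H1), the random parts of the matrices act only on $Pu$. Thus, for $u,u'\in X$,

$$\begin{aligned}
|g_t(\eta,u)|&\le C(1+|\eta_t|+|u^t|),\\
|g_t(\eta,u)-g_t(\eta',u)|&\le C|\eta-\eta'|,\\
|g_t(\eta,u)-g_t(\eta,u')|&\le C\big(|u-u'|+|\eta|\,|P(u-u')|\big).
\end{aligned}\tag{9}$$

The next lemma is the stagewise correction used in [6,7], together with a variant for complete recourse.

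**Lemma 3.2** *Assume* (H1) *and* (H2). *There is a measurable map $\Pi$ on $\Xi\times X$ such that $\Pi(\eta,u)\in Q(\eta)$, the block $\Pi_t$ depends only on $(\eta^t,u^t)$, and*

$$|\Pi(\eta,u)-u|\le C\,S(\eta)^{\nu-2}\max_t|g_t(\eta,u)|,\qquad|\Pi_t(\eta,u)|\le C(1+|\eta^t|+|u^t|). \tag{10}$$

*Proof* We define $u'=\Pi(\eta,u)$ recursively, starting with $u_1':=u_1$. Let $\zeta_t$ be the value of $g_t(\eta,\cdot)$ at $(u_1',\dots,u_{t-1}',u_t)$.

If (H2a) holds, put $u_t':=u_t+d_t$, where $d_t$ is the element of least norm in $X_t^\infty$ with $A_{t,0}(0)d_t=-\zeta_t$. This is feasible by (H1). Otherwise let $u_t'$ be the feasible continuation nearest to $u_t$.

In both cases (7) gives $|u_t'-u_t|\le C|\zeta_t|$. The first line of (9) and induction yield the second estimate in (10). The third line of (9) gives

$$|u_t'-u_t|\le C\Big(|g_t(\eta,u)|+\max_{\tau<t}|u_\tau'-u_\tau|+|\eta|\max_{\tau<t}|P(u_\tau'-u_\tau)|\Big).$$

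The last term vanishes under (H2a), and also if $P=0$. In the remaining case, each of the stages $3,\dots,T$ contributes at most one factor $S(\eta)$. This proves the first estimate. ∎

**Proposition 3.3** *Assume* (H1) *and* (H2), *and let $\xi\in L_r$. For every $x\in\mathcal X(\xi)$ and $M\ge1$ there is $x^{[M]}\in\mathcal X(\xi)$ with*

$$|x_t^{[M]}|\le C(M+|\xi^t|)\quad(t=1,\dots,T),\qquad x-x^{[M]}\in\mathcal K\ \text{ on }\{S\le M\}. \tag{11}$$

*Moreover, for $\eta\in\Xi$, every $u\in Q(\eta)$ has the form $u=u^\circ+d$ with $|u^\circ|\le CS(\eta)$ and $d\in\mathcal K$.*

*Proof* Let $G$ consist of the rows of inequality descriptions of the sets $X_t$ and the rows of the maps $u\mapsto\sum_\tau A_{t,\tau}(0)u_{t-\tau}$. Since $g_t(\xi,x)=0$, the second line of (9) gives

$$\Big|\sum_\tau A_{t,\tau}(0)x_{t-\tau}\Big|\le C'S.$$

Enlarge $C'$ so that it also bounds the absolute values of the right-hand sides describing the $X_t$. Apply Lemma 3.1 at level $C'M$.

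The resulting $x'$ satisfies $|x'|\le CM$, $x_t'\in X_t$ and $x_t-x_t'\in X_t^\infty$. On $\{S\le M\}$ the equation rows keep their values. There we have $x-x'\in\mathcal K$, and therefore $x'\in Q(\xi)$ by (H1).

Put $x^{[M]}:=\Pi(\xi,x')$. By (10), it has the asserted bound and equals $x'$ on $\{S\le M\}$. For the last assertion, take the constant process $\eta$ and $M=S(\eta)$. ∎

A single truncation limits the exposure to prices to order $M$ on $\{S\le M\}$. If $\kappa>0$, truncation also saves costs. Averaging over many truncation levels lets these savings pay for small price changes. Define

$$\psi(a):=a\quad\text{if }\kappa=0,\qquad\psi(a):=\min\{a,a^{(r-1)/(r-2)}\}\quad\text{if }\kappa>0.$$

**Proposition 3.4** *Assume* (H1)–(H3) *and $r>2$. Let $\xi\in L_r$, $x\in\mathcal X(\xi)$ and $M=2^n$ with $n\in\mathbb N_0$. Then, for all $j$, we have $\ell_j(\xi,x)\ge-CS^2$ and*

$$\ell_j(\xi,x^{[M]})+\kappa[x-x^{[M]}]_j\le\ell_j(\xi,x)+CS^2\mathbf 1_{\{S>M\}}. \tag{12}$$

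*Furthermore, there is $\bar x\in\mathcal X(\xi)$ with $|\bar x_t|\le C(M+|\xi^t|)$ such that, almost surely, for all $a\ge0$ and all $j$,*

$$\ell_j(\xi,\bar x)+a[\bar x]_j\le\ell_j(\xi,x)+C\big(M^{2-r}S^r+M\psi(a)+Sa\big). \tag{13}$$

*Proof* Decompose $x=u^\circ+d$ pointwise as in Proposition 3.3. Then (H3) gives

$$\ell_j(\xi,x)\ge\kappa[d]_j-CS^2.$$

On $\{S>M\}$ we have $\ell_j(\xi,x^{[M]})\le CS^2$ and $[x-x^{[M]}]_j\le[d]_j+CS$, which proves (12) there. On $\{S\le M\}$, (12) follows directly from (11) and (H3).

Now let

$$\mu_k:=c\,(2^k/M)^{r-2}\quad(k=0,\dots,n),\qquad\bar x:=\sum_{k=0}^n\mu_kx^{[2^k]},$$

where $c\in[1-2^{2-r},1]$ makes the weights sum to one. By convexity, $\bar x$ is feasible and has the asserted bound. Fix $j$ and put

$$U:=[\bar x]_j,\qquad\Gamma:=\sum_{k=0}^n\mu_k\,[x-x^{[2^k]}]_j.$$

Since $\sum_{k:\,2^k<S}\mu_k\le C(S/M)^{r-2}$, averaging (12) yields

$$\ell_j(\xi,\bar x)+\kappa\Gamma\le\ell_j(\xi,x)+CM^{2-r}S^r.$$

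It remains to prove, pointwise, that $aU-\kappa\Gamma\le C(M\psi(a)+Sa)$.

Choose $C_1\ge1$ with $[x^{[m]}]_j\le C_1(m+S)$ for all $m\ge1$. Then $U\le C_1(M+S)$, which settles the case $\kappa=0$. The case $U\le4C_1S$ is also immediate.

Suppose therefore that $\kappa>0$ and $U>4C_1S$. Then $4C_1<U\le\frac43C_1M$, so there is $k\in\{0,\dots,n\}$ with $2^k\le U/(4C_1)<2^{k+1}$. For this $k$,

$$U\le[\bar x-x]_j+[x-x^{[2^k]}]_j+[x^{[2^k]}]_j\le\Gamma+\frac{\Gamma}{\mu_k}+\frac U2.$$

Hence $\Gamma\ge\mu_kU/4\ge c'M^{2-r}U^{r-1}$ with a constant $c'>0$. Consequently

$$aU-\kappa\Gamma\le M\Big(a\,\frac UM-\kappa c'\Big(\frac UM\Big)^{r-1}\Big).$$

The right-hand side is at most $CMa$ because $U/M$ is bounded. It is at most $CMa^{(r-1)/(r-2)}$ by Young's inequality. ∎

## 4. Stability of the optimal value

Let $\xi$ and $\tilde\xi$ be input processes on one probability space, with filtrations $(\mathcal F_t)$ and $(\tilde{\mathcal F}_t)$. For integrable $f$ put

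$$\delta_tf:=\mathbb E[f|\tilde{\mathcal F}_T]-\mathbb E[f|\tilde{\mathcal F}_t].$$

For processes we write $\delta x:=(\delta_tx_t)_t$ and $\delta y:=(\delta_{t_j}y_j)_j$. The *filtration discrepancy* $D$ is defined by

$$\gamma(\xi,\tilde\xi):=\max_t\sup_{E\in\mathcal F_t}\|\delta_t\mathbf 1_E\|_1,\qquad D(\xi,\tilde\xi):=\max\{\gamma(\xi,\tilde\xi),\gamma(\tilde\xi,\xi)\}\le1. \tag{14}$$

Thus $\gamma(\xi,\tilde\xi)$ measures what the future of $\tilde\xi$ adds to its past in predicting the past of $\xi$. The stages $t=1$ and $t=T$ contribute nothing. The equation $D(\xi,\tilde\xi)=0$ says exactly that the coupling is bicausal [2]; the two filtrations need not coincide.

For $\mathcal F_t$-measurable $f$ and $a\in[1,\infty]$,

$$\|\delta_tf\|_a\le\|f-\mathbb E[f|\tilde{\mathcal F}_t]\|_a,\qquad\|\delta_tf\|_a\le C\|f\|_\infty\,\gamma(\xi,\tilde\xi)^{1/a}\quad(a<\infty). \tag{15}$$

The first inequality is Jensen's. For the second, let $f$ be scalar with $|f|\le N$. Integrating the indicators $\mathbf 1_{\{f>c\}}$ over $c\in[-N,N]$ gives $\|\delta_tf\|_1\le2N\gamma(\xi,\tilde\xi)$. Interpolate this with $\|\delta_tf\|_\infty\le2N$.

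The next two propositions transfer solutions from $\xi$ to $\tilde\xi$ by conditioning, as in [1,6,7,12]. The first needs no condition on the level-sets of $\rho$.

**Proposition 4.1** *Let $z$ and $\tilde z$ be integrable and adapted to $\xi$ and $\tilde\xi$, respectively. Put $e:=\|\mathbb E[z|\tilde{\mathcal F}_T]-\tilde z\|_1$. Then, for all $y\in\mathcal Y(z,\xi)$ and $N\ge1$,*

$$\rho(\tilde z,\tilde\xi)\le F_\rho(y)+C\big(e+\|\delta y\|_1\big), \tag{16}$$

$$\rho(\tilde z,\tilde\xi)\le\rho(z,\xi)+C\big(e+N\gamma(\xi,\tilde\xi)+\|(|z|-N)^+\|_1\big). \tag{17}$$

*If $\rho$ is monotone, both estimates hold with $e:=\|(\mathbb E[z|\tilde{\mathcal F}_T]-\tilde z)^+\|_1$.*

*Proof* Put $\hat y_j:=\mathbb E[y_j|\tilde{\mathcal F}_{t_j}]$ and $\hat z_j:=\sum_\tau\langle w_{j,\tau},\hat y_{j-\tau}\rangle$. Then $\hat y\in\mathcal Y(\hat z,\tilde\xi)$, so $\rho(\hat z,\tilde\xi)\le F_\rho(\hat y)=F_\rho(y)$. Also $|\hat z-\mathbb E[z|\tilde{\mathcal F}_T]|\le C|\delta y|$. Now (16) follows from (5), or from (6) in the monotone case.

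For (17), clip the components of $z$ to $[-N,N]$. This changes $\rho(z,\xi)$ and $e$ by at most $C\|(|z|-N)^+\|_1$, so we may assume $|z|\le N$.

Let $y\in\mathcal Y(z,\xi)$. Apply Lemma 3.1, at a sufficiently large fixed multiple of $N$, to the rows describing $\mathcal Y(z,\xi)$. We obtain $y'\in\mathcal Y(z,\xi)$ with $|y'|\le CN$ such that $y+a(y-y')\in\mathcal Y(z,\xi)$ for all $a\ge0$. Since $\rho(z,\xi)$ is finite, $F_\rho(y')\le F_\rho(y)$. By (15), $\|\delta y'\|_1\le CN\gamma(\xi,\tilde\xi)$. Insert $y'$ into (16) and take the infimum over $y$. ∎

**Proposition 4.2** *Assume* (H1) *and* (H2), *and let $\xi,\tilde\xi\in L_r$. For every $x\in\mathcal X(\xi)$ there is $\tilde x\in\mathcal X(\tilde\xi)$ with*

$$\big\|\ell(\tilde\xi,\tilde x)-\mathbb E[\ell(\tilde\xi,x)|\tilde{\mathcal F}_T]\big\|_1\le C\,\mathbb E\Big[\tilde S^{\nu-1}\big(|\xi-\tilde\xi|+|\delta x|\big)+\tilde S^{\nu}|P\delta x|\Big]. \tag{18}$$

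*Proof* Put $\check x:=\mathbb E[x|\tilde{\mathcal F}_T]$ and $\hat x_t:=\mathbb E[x_t|\tilde{\mathcal F}_t]$. Both take values in $X$, and $\check x-\hat x=\delta x$. By Lemma 3.2, $\tilde x:=\Pi(\tilde\xi,\hat x)$ belongs to $\mathcal X(\tilde\xi)$.

Since $g_t$ is affine in the decision and $g_t(\xi,x)=0$,

$$g_t(\tilde\xi,\check x)=\mathbb E\big[g_t(\tilde\xi,x)-g_t(\xi,x)\,\big|\,\tilde{\mathcal F}_T\big].$$

Hence (9) and (10) give

$$|\tilde x-\check x|\le C\tilde S^{\nu-2}\Big(\mathbb E\big[|\xi-\tilde\xi|\,\big|\,\tilde{\mathcal F}_T\big]+|\delta x|+\tilde S|P\delta x|\Big).$$

Finally, $\mathbb E[\ell(\tilde\xi,x)|\tilde{\mathcal F}_T]=\ell(\tilde\xi,\check x)$ and $|\ell(\tilde\xi,u)|\le C\tilde S|u|$. As $\tilde S$ is $\tilde{\mathcal F}_T$-measurable, taking expectations proves (18). ∎

We come to the main result.

**THEOREM 4.3** *Let $\rho$ be monotone and let* (H1)–(H3) *hold. Let $\nu<r<\infty$, $R>0$ and $q\in[1,r]$. If $\nu>2$, assume also that $q\ge r/(r-\nu+1)$. Put*

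$$\theta:=\begin{cases}\dfrac{r-2}{r-1}&\text{if }\kappa=0,\\[3mm]\min\Big\{1,\dfrac{q(r-2)}{r-1}\Big\}&\text{if }\kappa>0.\end{cases} \tag{19}$$

*Then there is a constant $K$ such that, for all input processes with $\|\xi\|_r,\|\tilde\xi\|_r\le R$, the optimal values are finite and*

$$|v(\xi)-v(\tilde\xi)|\le K\Big(\|\xi-\tilde\xi\|_q^{\theta}+D(\xi,\tilde\xi)^{1-\nu/r}\Big). \tag{20}$$

*In the upper bound for $v(\tilde\xi)-v(\xi)$, one may replace $D$ by $\gamma(\xi,\tilde\xi)$.*

*Proof* The set $\mathcal X(\xi)$ contains $\Pi(\xi,u)$ for every constant $u\in X$. The bound $\ell_j\ge-CS^2$ and (6) show that $v(\xi)$ is finite. By symmetry it suffices to prove the last assertion.

Put $\Delta:=|\xi-\tilde\xi|$. Fix $\gamma\in(0,1]$ with $\gamma\ge\gamma(\xi,\tilde\xi)$, and put $N:=\gamma^{-1/r}$. Let $M\in[1,N]$ be a power of two, to be chosen at the end.

First we construct a decision for $\tilde\xi$. Take an $M^{2-r}$-optimal element of $\mathcal X(\xi)$ and let $x$ be its truncation at level $M$. Put $z:=-\ell(\xi,x)$. By (12), (6) and (11),

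$$\rho(z,\xi)\le v(\xi)+CM^{2-r},\qquad|z|\le C_2\max\{N,S\}^2$$

with a constant $C_2\ge1$. Let $\bar x$ be obtained from $x$ by Proposition 3.4, and let $\tilde x$ be obtained from $\bar x$ by Proposition 4.2. With $\tilde z:=-\ell(\tilde\xi,\tilde x)$ we have

$$\mathbb E[z|\tilde{\mathcal F}_T]-\tilde z=\mathbb E\big[\ell(\tilde\xi,\bar x)-\ell(\xi,x)\,\big|\,\tilde{\mathcal F}_T\big]+\Big(\ell(\tilde\xi,\tilde x)-\mathbb E[\ell(\tilde\xi,\bar x)|\tilde{\mathcal F}_T]\Big).$$

The first summand is bounded from above by means of (13) with $a=\Delta$. The second is controlled by (18). Apply the monotone form of (17) at level $C_2N^2$ and note that $N^2\gamma=N^{2-r}$. This gives

$$v(\tilde\xi)-v(\xi)\le C\big(M^{2-r}+M\,\mathbb E\psi(\Delta)+N^{2-r}+I_1+I_2\big), \tag{21}$$

where

$$I_1:=\mathbb E\big[(S+\tilde S^{\nu-1})\Delta\big],\qquad I_2:=\mathbb E\big[\tilde S^{\nu-1}|\delta\bar x|+\tilde S^\nu|P\delta\bar x|\big].$$

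Next we estimate $I_1$. Put $\beta:=r/(r-\nu+1)<r$. Hölder's inequality gives $I_1\le C\|\Delta\|_\beta$. If $q\ge\beta$, this is at most $C\|\Delta\|_q$. If $q<\beta$, then $\nu=2$, and interpolation yields

$$\|\Delta\|_\beta\le\|\Delta\|_q^\lambda\,\|\Delta\|_r^{1-\lambda},\qquad\lambda=\frac{q(r-2)}{r-q}\ge\theta.$$

Since $\|\Delta\|_r\le2R$, we obtain $I_1\le C\|\Delta\|_q^\theta$ in both cases.

For $I_2$ we use the truncation argument familiar from covariance inequalities for mixing sequences [4]. Hölder's inequality gives

$$I_2\le C\big(\|\delta\bar x\|_\beta+\|\delta P\bar x\|_{r/(r-\nu)}\big).$$

Since $P\bar x$ is bounded, the second norm is at most $C\gamma^{1-\nu/r}$ by (15). For the first, split $\bar x_t$ along the event $\{|\xi^t|\le N\}\in\mathcal F_t$. One part is bounded by $CN$, because $M\le N$. The other is bounded by $CS\mathbf 1_{\{S>N\}}$. Hence

$$\|\delta\bar x\|_\beta\le C\big(N\gamma^{1/\beta}+N^{1-r/\beta}\big)=2C\gamma^{1-\nu/r}.$$

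Finally we choose $M$. Put $m:=\mathbb E\psi(\Delta)\le2R$. Let $M$ be the largest power of two not exceeding $\min\{N,\max\{1,m^{-1/(r-1)}\}\}$, where $0^{-1/(r-1)}=\infty$. Then

$$M^{2-r}+Mm\le C\big(m^{(r-2)/(r-1)}+N^{2-r}\big).$$

If $\kappa=0$, then $m\le\|\Delta\|_q$. If $\kappa>0$, then $\psi(a)\le a^{q_0}$ with $q_0:=\min\{q,(r-1)/(r-2)\}$, so $m\le\|\Delta\|_q^{q_0}$. In both cases $m^{(r-2)/(r-1)}\le\|\Delta\|_q^\theta$. Moreover, $N^{2-r}=\gamma^{1-2/r}\le\gamma^{1-\nu/r}$.

Insert these bounds into (21) and let $\gamma$ decrease to $\gamma(\xi,\tilde\xi)$. ∎

The nested distance $\mathrm{dl}_q$ of two laws is the infimum of $\|\xi-\tilde\xi\|_q$ over their bicausal couplings [2,12].

**Corollary 4.4** *Under the assumptions of Theorem 4.3,*

$$|v(\xi)-v(\tilde\xi)|\le K\,\mathrm{dl}_q(\xi,\tilde\xi)^\theta.$$

*For $\kappa>0$ and $q=r$, this is a Lipschitz estimate if and only if $r\ge(3+\sqrt5)/2$.*

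*Proof* Adapted decisions are Borel functions of the history, so $v$ depends only on the law of the input. Apply (20) to each bicausal coupling. For the last assertion, note that $\theta=1$ is equivalent to $r^2-3r+1\ge0$. ∎

If recession directions are not exposed to random prices at all, neither monotonicity nor (H3) is needed, and the estimate becomes linear. This is the case that contains the result of [6]; see Proposition 5.1.

**THEOREM 4.5** *Assume* (H1), (H2) *and $[d]_J=0$ for all $d\in\mathcal K$. Let $r<\infty$ and $r'$ satisfy one of the following:*

- *only right-hand sides are random, and $r,r'\ge1$;*
- *only costs are random, $r\ge1$ and $1/r+1/r'\le1$;*
- *all matrices are non-random, $r\ge2$ and $1/r+1/r'\le1$;*
- *$r\ge\nu$ and $r'=\infty$.*

*Then for each $R>0$ there is $K$ such that*

$$v(\tilde\xi)\le F_\rho(y)+K\big(\|\xi-\tilde\xi\|_r+\|\delta x\|_{r'}+\|\delta y\|_1\big) \tag{22}$$

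*whenever $\|\xi\|_r,\|\tilde\xi\|_r\le R$, $x\in\mathcal X(\xi)$ and $y\in\mathcal Y(-\ell(\xi,x),\xi)$.*

*Proof* The last assertion of Proposition 3.3 gives $[x]_J\le CS$. Therefore

$$\|\ell(\xi,x)-\ell(\tilde\xi,x)\|_1\le C\,\mathbb E\big[S|\xi-\tilde\xi|\big].$$

In the last two cases, (22) follows from this bound, (16), (18) and Hölder's inequality.

If only right-hand sides are random, $\ell$ does not depend on the scenario. The difference above is then zero, $P=0$, and the proof of (18) produces no factor $\tilde S$.

If only costs are random, $Q$ does not depend on the scenario. Then $[x]_J\le C$, so the costs are integrable and the factor $S$ above can be dropped. Also $g_t(\tilde\xi,\check x)=0$ in the proof of (18), whose right-hand side reduces to $C\,\mathbb E[\tilde S|\delta x|]$. In both cases (22) follows as before. ∎

## 5. Level-sets and optimality of the exponents

We first compare our hypotheses with those of [6, Theorem 3.2]. There $p\in[1,\infty)$, the variables in (4) lie in $L_p$, and the decisions lie in $L_{r'}$. The exponents are as follows.

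| Random data | $r$ | $r'$ |
|---|---|---|
| costs only | $r\ge p$ | $pr/(r-p)$ |
| right-hand sides only | $r\ge p$ | $r$ |
| costs and right-hand sides | $2p$ | $2p$ |
| technology matrices | $pT$ | $\infty$ |

It is assumed that $\xi\in L_r$, that $X_1$ is bounded and that the recourse matrices are fixed. Two further conditions are imposed on all $\tilde\xi$ in an $L_r$-ball $\mathcal U$ around $\xi$.

- **(A2)** Every adapted decision process that is feasible up to some stage can be continued to the next stage.
- **(A3)** The values $v(\tilde\xi)$ are finite. For some $\varepsilon_0>0$, all $\varepsilon_0$-optimal decisions lie in one bounded subset of $L_{r'}$.

The filtration distance of [6] is formed from the quantities $\|x_t-\mathbb E[x_t|\tilde{\mathcal F}_t]\|_{r'}$ and $\|y_j-\mathbb E[y_j|\tilde{\mathcal F}_{t_j}]\|_p$. Each is replaced by its maximum with the counterpart in which the two processes are exchanged. The sum of these maxima is minimized over $\varepsilon$-optimal solutions, and the supremum over $\varepsilon\in(0,\varepsilon_0]$ is taken.

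**Proposition 5.1** *Let the probability space be atomless, and let the hypotheses of* [6, Theorem 3.2] *hold.*

(i) *If $r'>1$, in particular if costs or matrices are random, then $Q(\eta)$ is bounded for every $\eta\in(\mathbb R^s)^T$.*

(ii) *The hypotheses of Theorem 4.5 hold with $\Xi=(\mathbb R^s)^T$, possibly after adding bounds to the sets $X_t$ that change no set $Q(\eta)$. The estimate of* [6, Theorem 3.2] *follows from* (22).

*Proof* Fix a scenario $\eta$. Since $Q(\eta)$ does not depend on $\eta_1$, we may assume $\eta_1=\xi_1$. Choose a finitely valued process $\xi'$ in the interior of $\mathcal U$ with $\xi_1'=\xi_1$ and $\xi_2'\ne\eta_2$ everywhere. Let $\tilde\xi$ equal $\eta$ on an event $E$ of probability $\pi>0$, and $\xi'$ elsewhere. For all small $\pi$ we have $\tilde\xi\in\mathcal U$. The event $E$ is an atom of each of $\tilde{\mathcal F}_2,\dots,\tilde{\mathcal F}_T$. Hence, from stage 2 on, decisions on $E$ can be chosen independently of those on its complement.

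Let $u^{t-1}$ be feasible for $\eta$ up to stage $t-1$. Continue $u_1$ up to that stage for $\tilde\xi$ by (A2), and overwrite the result by $u^{t-1}$ on $E$. One more application of (A2) shows that $u^{t-1}$ can be continued. This proves (H2b).

Let $x$ be $\varepsilon_0/2$-optimal for $\tilde\xi$, and let $d$ be a recession direction of $Q(\eta)$. Then $d_1=0$, since $X_1$ is bounded. The proof of (5) applies equally to variables in $L_p$. Hence $x+c\pi^{-1}\mathbf 1_Ed$ is $\varepsilon_0$-optimal for some $c>0$ independent of $\pi$. By (A3), $\pi^{1/r'-1}|d|$ stays bounded as $\pi\to0$. If $r'>1$, this forces $d=0$, which proves (i).

Suppose the matrices are non-random. Then (H1) holds. Either $r'>1$ and $\mathcal K=\{0\}$, or $r'=1$ and the costs are non-random. In both cases $[d]_J=0$ on $\mathcal K$.

Suppose now that technology matrices are random, so that $r\ge T$ and $r'=\infty$. Let $u\in Q(\eta)$. Define a feasible process $\bar u$ for $\tilde\xi$ as $u$ on $E$ and as the stagewise least-norm continuation of $u_1$ elsewhere. Off $E$, (7) gives $|\bar u_t|\le C\tilde S^{t-1}$ and hence $|\ell(\tilde\xi,\bar u)|\le C\tilde S^T$. For small $\pi$, the objective value of $\bar u$ is therefore at most a constant $C_3$ independent of $\eta$ and $u$. By (A3) and (5), we may also assume $v(\tilde\xi)\ge-C_3$.

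By convexity, $(1-\lambda)x+\lambda\bar u$ is $\varepsilon_0$-optimal for $\lambda:=\min\{1,\varepsilon_0/(4C_3)\}$. Now (A3) bounds $|u|$ independently of $\eta$. Intersecting each $X_t$ with a large box thus changes no $Q(\eta)$ and preserves (H2b). Afterwards (H1) holds and $\mathcal K=\{0\}$.

It remains to compare the conclusions. The $L_p$ and $L_1$ versions of $\rho$ agree for bounded $z$, because the proof of (17) provides bounded minimizing sequences. By (5) they agree on $L_p$. The sets of decisions agree as well, because either $r'=r$ or the sets $Q(\eta)$ are uniformly bounded. For $\varepsilon$-optimal $x$ and $y$ we have $F_\rho(y)\le v(\xi)+2\varepsilon$. Insert this and the first inequality of (15) into (22), and do the same with $\xi$ and $\tilde\xi$ exchanged. Taking the infimum over $\varepsilon$-optimal solutions and letting $\varepsilon\to0$ gives the estimate of [6]. ∎

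Thus, in the atomless case, (A3) excludes even a newsvendor model with random prices. The same model shows that Theorem 4.3 is sharp.

Let $T=3$, $s=1$, $X_1=\{0\}$, $X_2=\mathbb R_+$ and $X_3=\mathbb R_+^2$. The only equation and the total cost are

$$x_2+x_{3,1}-x_{3,2}=\xi_3,\qquad\ell_1(\xi,x)=\xi_2x_2+(1+\xi_3)x_{3,1}.$$

So $x_2$ is ordered at price $\xi_2$, and any shortage against the demand $\xi_3$ is bought at price $1+\xi_3$. Take $\rho=\mathrm{AVaR}_\alpha$ with any $\alpha\in(0,1]$, and $\Xi=\{0\}\times[\kappa,\infty)\times\mathbb R_+$ with $\kappa\in\{0,1\}$. Then (H1)–(H3) hold with this $\kappa$, and $\nu=2$.

**Proposition 5.2** *Consider this model with $r>2$, $q\in[1,r]$ and $\theta$ from* (19).

(i) *For each $\theta'>\theta$ there are input processes $\xi^{(n)}\to\xi$ in $L_r$, all with the same filtration, such that*

$$\frac{|v(\xi)-v(\xi^{(n)})|}{\|\xi-\xi^{(n)}\|_q^{\theta'}}\to\infty.$$

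(ii) *For each $\lambda>1-2/r$ there are input processes $\xi^{(n)}\to\xi$ in $L_r$ with $D(\xi,\xi^{(n)})\to0$ such that*

$$\frac{|v(\xi)-v(\xi^{(n)})|}{\|\xi-\xi^{(n)}\|_q^{\theta}+D(\xi,\xi^{(n)})^{\lambda}}\to\infty.$$

*Proof* Put $M_n:=2^n$ for $n\ge n_0$, where $n_0$ is large. Let $E_n$ be disjoint events with probabilities $\varepsilon_n$ satisfying $\sum\varepsilon_n\le\alpha$.

(i) Outside $\bigcup E_n$ let $(\xi_2,\xi_3)=(4,0)$. On $E_n$ let $\xi_2=a_n$, where the numbers $a_n\in[\kappa,3]$ are distinct. Given $E_n$, let $\xi_3$ equal $M_n$ with probability $\pi_n$, and $0$ otherwise.

It is optimal to buy nothing outside $\bigcup E_n$. By Example 2.1, the objective is then $\alpha^{-1}$ times the expected cost. Minimizing on each $E_n$ gives

$$\alpha\,v(\xi)=\sum_n\varepsilon_nM_n\min\{a_n,\pi_n(1+M_n)\}. \tag{23}$$

For $\xi\in L_r$, this value is approached by decisions in $L_r$ that place orders on only finitely many $E_n$.

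For $\kappa=0$, take $\varepsilon_n=n^{-2}$, $\pi_n=M_n^{-r}$ and $a_n=M_n^{1-r}$. Then $\mathbb E\xi_3^r=\sum n^{-2}<\infty$. Obtain $\xi^{(n)}$ by changing the single price $a_n$ to $0$. The filtration is unchanged, and (23) gives

$$\alpha|v(\xi)-v(\xi^{(n)})|=n^{-2}M_n^{2-r},\qquad\|\xi-\xi^{(n)}\|_\infty\le M_n^{1-r}.$$

This excludes every $\theta'>(r-2)/(r-1)$.

For $\kappa=1$, take $\varepsilon_n=n^{-2}M_n^{1-r}$, $\pi_n=3/M_n$ and $a_n=1+1/n$. Again $\xi\in L_r$. Change the single price $a_n$ to $3$. Then $\xi^{(n)}\to\xi$ in $L_r$, and

$$\alpha|v(\xi)-v(\xi^{(n)})|\ge n^{-2}M_n^{2-r},\qquad\|\xi-\xi^{(n)}\|_q\le2M_n^{(1-r)/q}.$$

This excludes every $\theta'>q(r-2)/(r-1)$. Small changes of $a_{n_0}$ change (23) linearly, which excludes $\theta'>1$.

(ii) Let $\xi_2=1$, $\xi_3=\sum M_n\mathbf 1_{E_n}$ and $\varepsilon_n=n^{-2}M_n^{-r}$. Choose $n_0$ so that $\sum\varepsilon_n(1+M_n)\le\alpha$. The order $x_2$ is now deterministic, and its objective value is

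$$x_2+\alpha^{-1}\sum_n\varepsilon_n(1+M_n)(M_n-x_2)^+.$$

This is non-decreasing in $x_2$, so $\alpha v(\xi)=\sum\varepsilon_nM_n(1+M_n)$.

Obtain $\xi^{(n)}$ by adding $2^{-n^2}\mathbf 1_{E_n}$ to $\xi_2$. This reveals $E_n$ at stage 2. Ordering $M_n$ on $E_n$ and nothing elsewhere shows that

$$\alpha\big(v(\xi)-v(\xi^{(n)})\big)\ge\tfrac12n^{-2}M_n^{2-r}.$$

On the other hand, $\|\xi-\xi^{(n)}\|_\infty\le2^{-n^2}$ and $D(\xi,\xi^{(n)})=2\varepsilon_n(1-\varepsilon_n)\le2M_n^{-r}$. The assertion follows. ∎

In particular, the threshold $(3+\sqrt5)/2$ in Corollary 4.4 cannot be lowered. The constructions in (i) remain valid for $r=2$, where they rule out every Hölder estimate.

**Example 5.3** None of (H1), (H3) and monotonicity can be omitted from Theorem 4.3. Constant input processes suffice to see this.

For (H1), minimize $x_{2,1}$ subject to $x\ge0$ and $\xi_2x_1+x_{2,1}-x_{2,2}=1$, with $\xi_2\in[0,1]$. The optimal value is $1$ at $\xi_2=0$ and $0$ elsewhere.

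For monotonicity, take the polyhedral functional $\rho(z)=\mathbb E|1+z|$ and the cost $\xi_1x_1$, with $x_1\ge0$ and $\xi_1\in[0,1]$. The optimal value has the same jump.

For (H3), let $J=1$, let $\rho$ be coherent, and assume (H1) and (H2). If $\ell_1(\eta,d)<0$ for some $\eta\in\Xi$ and $d\in\mathcal K$, moving along $d$ gives $v(\eta)=-\infty$. For such risk measures, (H3) with $\kappa=0$ is therefore equivalent to finiteness of the deterministic problems for all $\eta\in\Xi$.

## 6. Conclusion for scenario tree approximation

Under (H1)–(H3) and for monotone polyhedral risk measures, quantitative stability of the optimal value needs no bound on the level-sets, either of the program or of the risk measure. If scenario trees take values in $\Xi$ and have uniformly bounded moments of order $r>\nu$, Corollary 4.4 turns a bound on their nested distance from $\xi$ into a bound on the error of the optimal value. For constructions of trees with small nested distance, see [13]. Theorem 4.3 also covers couplings of the process and the tree that are only approximately bicausal.

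For $\nu=2$ the exponents are optimal and independent of the horizon, although the constant $K$ depends on it. For $\nu=T>2$ we do not claim that the exponent $1-T/r$ is optimal. Models in which random matrix entries multiply unbounded decisions are not covered, and Example 5.3 shows that they require an additional hypothesis.
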